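# Near-Optimal Steps in $\ell_1$ and $\ell_\infty$ Trust Regions Need Quadratically Many Continuous Branches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A trust region step that uses negative curvature cannot depend continuously on the gradient and the Hessian. We ask how many continuous branches it needs in order to obtain a fraction $\theta\in(0,1)$ of the optimal model decrease in $n$ variables. The answer depends on the shape of the region. For the Euclidean ball it is $n+1$. For the $\ell_1$ and $\ell_\infty$ balls it is of order $n^2$ once $\theta$ exceeds an absolute constant smaller than one, and no norm requires a larger order. The two polyhedral regions also differ from each other. The $\ell_1$ ball needs at least a constant times $\theta^4n^2/\log^2n$ branches for every $\theta$, while for the $\ell_\infty$ ball $O(n\log^2n)$ branches obtain a fraction of order $1/\log^2n$. The lower bounds place no limit on the work done within a branch.

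## 1. Introduction

Each iteration of a trust region algorithm approximately solves

$$\max\{\,pred(w)=-g^Tw-\tfrac12w^TBw\ :\ \|w\|\le\Delta\,\},\qquad(1.1)$$

where $g\in R^n$ and $B$ is symmetric. Shultz, Schnabel, and Byrd [1982] call the rule $p(g,B,\Delta)$ that supplies the approximate solution a step selection strategy. They give conditions on the strategy for second order convergence, and observe that their theory covers $\ell_1$ and $\ell_\infty$ regions as well as Euclidean ones. They also propose continuity of $p$ as a criterion for comparing strategies.

Continuity is harder to obtain than their report suggests. Already for $n=1$ and $B=-1$, the solution of (1.1) jumps as $g$ passes through zero. The meaningful question is therefore how many continuous pieces a good strategy must have, and whether this number is as indifferent to the norm as the convergence theory is. We show that it is not. For steps close to optimal, the Euclidean norm needs the fewest pieces possible, and the other two norms need the most possible, up to a constant factor.

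Counting continuous pieces goes back to the genus of Schwarz [1966], which Smale [1987] used to bound the branching of root finding algorithms. The closest result that we know for negative curvature is due to Kontogiannis, Panageas, and Pollatos [2026]. They show that an approximate lowest eigenvector of a $2\times2$ matrix cannot be chosen continuously, so that one piece is not enough.

Several ingredients of our proofs are borrowed. The $\ell_1$ examples use the clique quadratics of Motzkin and Straus [1965], with a diagonal term as in Bomze [1997]. The $\ell_\infty$ examples use the expander codes of Sipser and Spielman [1996]. The clustering of approximate codewords was exploited for another purpose by Anshu, Breuckmann, and Nirkhe [2023], and Gamarnik [2021] surveys clustering as an obstacle to stable algorithms. Our $\ell_\infty$ upper bound starts from the relaxation of Nemirovski, Roos, and Terlaky [1999]. Their randomized rounding obtains a fraction of order $1/\log n$, without regard to continuity.

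Section 2 states the main theorem and proves its elementary part, which serves as a baseline. Section 3 contains two topological lemmas. Sections 4 and 5 prove the lower bounds for $\ell_1$ and $\ell_\infty$ regions, and Section 6 constructs an $\ell_\infty$ step with few branches.

Our notation is as follows.

- $\pi=\pi(g,B,\Delta)$ is the optimal value of (1.1).
- $K$ is the unit ball of the norm in (1.1).
- $x_+=\max(x,0)$, and $\log$ is the natural logarithm.
- $X\succeq Y$ means that $X-Y$ is positive semidefinite.
- $c$ and $C$ are positive absolute constants, which may change between occurrences.

## 2. Branches of a Step Selection Strategy

No step is needed when $g=0$ and $B\succeq0$, so we consider the remaining inputs,

$$\Omega=\{(g,B,\Delta):\Delta>0,\ \pi>0\}.$$

A strategy is any function $p:\Omega\to R^n$ with $\|p\|\le\Delta$. It is **$\theta$-optimal** if $pred(p)\ge\theta\pi$ throughout $\Omega$. Such a strategy satisfies Conditions #1 and #2 of Shultz, Schnabel, and Byrd, with constants that depend on $\theta$ and the norm.

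A strategy **has $m$ branches** if $\Omega$ is the union of $m$ sets such that the restriction of $p$ to each set is continuous. The sets may be arbitrary. For example, a program made of continuous operations and tests has one branch for each path through its tests.

Let $N(K,\theta)$ be the least number of branches of a $\theta$-optimal strategy. For the $\ell_1$, $\ell_2$, and $\ell_\infty$ balls we write $N_1(n,\theta)$, $N_2(n,\theta)$, and $N_\infty(n,\theta)$.

**Theorem 2.1**

Let $n\ge2$ and $0<\theta<1$.

I. For every norm, $n+1\le N(K,\theta)\le n(n+3)/2$. Moreover $N_2(n,\theta)=n+1$.

II. $N_1(n,\theta)\ge c\,\theta^4n^2/\log^2n$. If $\theta>14/15$, then $N_1(n,\theta)\ge\lfloor n^2/4\rfloor$.

III. If $\theta>1-2^{-35}$, then $N_\infty(n,\theta)>\frac12\lfloor n/40\rfloor^2$. If $\theta$ is sufficiently close to 1, depending on $n$, then $N_\infty(n,\theta)\ge n(n+1)/2+1$.

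IV. If $\theta\le c/\log^2n$, then $N_\infty(n,\theta)\le Cn\log^2n$.

The threshold in the first statement of III has not been optimized. What matters is that it is independent of $n$.

Replacing $(g,B)$ by $(\Delta g,\Delta^2B)$ and rescaling the step, we take $\Delta=1$ from now on. A **candidate** is a continuous function of the input with values in $K$. Choosing the best of $m$ candidates gives a strategy with $m$ branches. The next lemma gives an approximate converse.

**Lemma 2.2**

Suppose that a $\theta$-optimal strategy has $m$ branches. Let $0<\theta'<\theta$, and let $\mathcal X$ be a compact set of inputs in $\Omega$. Then there are candidates $p_1,\dots,p_m$ on $\mathcal X$ with $\max_i pred(p_i)>\theta'\pi$ at every point of $\mathcal X$.

Proof: By compactness there is an $\varepsilon>0$ such that moving a step within $K$ by less than $\varepsilon$ changes $pred$ by less than $(\theta-\theta')\pi$, for every input in $\mathcal X$. Let $A_1,\dots,A_m$ cover $\mathcal X$, with $p$ continuous on each.

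For $a\in A_i$, choose an open neighborhood $O_a$ in $\mathcal X$ such that $\|p(x)-p(a)\|<\varepsilon$ for $x\in A_i\cap O_a$. On the union of these neighborhoods take a subordinate partition of unity $\psi_a$, and set $\tilde p_i=\sum_a\psi_a\,p(a)$. This map is continuous, has values in $K$, and is within $\varepsilon$ of $p$ on $A_i$.

The open sets $V_i=\{pred(\tilde p_i)>\theta'\pi\}$ therefore cover $\mathcal X$. Choose continuous functions $\chi_i:\mathcal X\to[0,1]$, supported in $V_i$, with $\max_i\chi_i=1$. Put $p_i=\chi_i\tilde p_i$, extended by zero. ∎

Proof of I: We begin with the lower bound. Let $R=\max_{w\in K}\|w\|_2$, and apply Lemma 2.2 to the inputs

$$g=-sv,\qquad B=I-2vv^T,\qquad \|v\|_2=1,\quad |s|\le R.$$

With $y=v^Tw$ we have $pred(w)\le y(s+y/2)$. Thus a step with positive decrease has $y\ne0$, and has $y>0$ if $s=R$.

Define $\phi_i(v,s)=pred(p_i)_+\,v^Tp_i$. The vector $\phi\in R^m$ never vanishes. It is odd, because $(v,s)$ and $(-v,-s)$ give the same input. At $s=R$ it is nonnegative, so it can be deformed linearly to $(1,\dots,1)$ without vanishing. Using this deformation and its negative to cap the two ends of the cylinder gives an odd continuous map $S^n\to R^m\setminus\{0\}$. The Borsuk–Ulam theorem yields $m\ge n+1$. The inputs with $s=0$ alone yield $m\ge n$.

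For the upper bound put $D=n(n+3)/2$. After positive scaling, the inputs form an open subset of $S^{D-1}$. It is covered by the open sets $\{pred(w)>\theta\pi\}$, $w\in K$. By Ostrand [1965], every open cover of a metric space of dimension at most $D-1$ has an open refinement consisting of $D$ families of pairwise disjoint sets. Assign a suitable constant step to each set of the refinement, and use the first family that covers the input. This strategy has $D$ branches.

Finally let the norm be Euclidean, and put $\varepsilon=(1-\theta)/(n+2)$. Take a partition of unity subordinate to the cover $\{pred(w)>(1-\varepsilon)\pi\}$, $\|w\|_2<1$. It assigns to each input a probability distribution of steps, whose mean $x$ and covariance $Y$ are continuous, with $\|x\|_2<1$.

Let $s_0,\dots,s_n$ be the vertices of a regular simplex with mean 0 and covariance $I$. The points $w_i=x+Y^{1/2}s_i$ also have mean $x$ and covariance $Y$. Let $p_i$ be the last point in $K$ on the segment from $x$ to $w_i$. It is continuous because $x$ is interior to $K$.

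Fix an input, with solution $w_*$ and multiplier $\alpha\ge0$. The optimality conditions (Moré and Sorensen [1983]) are $B+\alpha I\succeq0$, $(B+\alpha I)w_*=-g$, and $\alpha(1-\|w_*\|_2)=0$. They give $\pi-pred(w)=a(w)+b(w)$, where

$$a(w)=\tfrac12(w-w_*)^T(B+\alpha I)(w-w_*),\qquad b(w)=\tfrac\alpha2(1-\|w\|_2^2).$$

Both quadratics are nonnegative on $K$. Hence each has mean at most $\varepsilon\pi$ under our distribution, and therefore also over the points $w_i$. Since $a$ is nonnegative and convex on $R^n$, every $p_i$ has $a(p_i)\le(n+1)\varepsilon\pi$. Some $i$ has $b(w_i)\le\varepsilon\pi$, and $b(p_i)$ is either $b(w_i)$ or 0. This $p_i$ is $\theta$-optimal. ∎

## 3. Two Covering Lemmas

To prove larger lower bounds, we construct families of inputs with about $n^2$ parameters for which every good step carries only a few discrete labels. The following lemmas turn such labels into a count of branches.

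**Lemma 3.1**

Let $\Sigma=\{t\in R^q:t\ge0,\ \sum_at_a=1\}$. Let $f_1,\dots,f_m:\Sigma\to R^q$ be continuous and nonnegative, with at most $h$ nonzero entries in each $f_i(t)$. Suppose that for every $t$ there are $i$ and $a$ with $t_af_i(t)_a>0$. Then $mh\ge q$.

Proof: The sets $O_a=\{t:\sum_if_i(t)_a>0\}$ are open, and each face of $\Sigma$ is covered by the sets indexed by its vertices. By the open form of the Knaster–Kuratowski–Mazurkiewicz lemma, all $q$ sets have a common point. At that point $\sum_if_i$ has $q$ nonzero entries. ∎

The second lemma is known (see Shchepin [1974]), and we include its short proof.

**Lemma 3.2**

Suppose that the unit sphere of $R^d$ is covered by finitely many open sets, none containing a pair of antipodal points. If each point lies in at most $m$ of the sets, then $2m>d$.

Proof: Take a subordinate partition of unity $\psi_1,\psi_2,\dots$, and define

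$$f(T)=\sum_j\psi_j(T)\,(j,j^2,\dots,j^{2m-1}).$$

If $2m\le d$, the Borsuk–Ulam theorem gives a point with $f(T)=f(-T)$. The sequence $\psi_j(T)-\psi_j(-T)$ then has at most $2m$ nonzero terms, and its moments of orders $0,\dots,2m-1$ vanish. By the Vandermonde determinant it is zero. Thus $T$ and $-T$ lie in a common set, a contradiction. ∎

## 4. Trust Regions in the $\ell_1$ Norm

All inputs constructed in this section have $g=0$. We first treat fractions near one, where a label is an edge of a complete bipartite graph.

Proof of the second statement of II: Split the coordinates into sets $L$ and $R$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Index the simplex $\Sigma$ by $L\times R$, so that $q=\lfloor n^2/4\rfloor$. For $t\in\Sigma$ put $\bar t=t/\|t\|_\infty$ and

$$pred(w)=2\sum_{i\in L,\,j\in R}\bar t_{ij}w_iw_j+\tfrac12\|w\|_2^2.$$

Taking $w_i=w_j=1/2$ on a pair with $\bar t_{ij}=1$ shows that $\pi\ge3/4$.

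For $w\in K$, let $a=\sum_L|w_i|$ and $b=\sum_R|w_j|$, and define

$$f(w)_{ij}=(|w_i|-a/2)_+\,(|w_j|-b/2)_+.$$

At most one entry of $f(w)$ is nonzero. If all entries vanish, then by symmetry we may suppose that $|w_i|\le a/2$ throughout $L$. In that case

$$pred(w)\le2ab+\tfrac14a^2+\tfrac12b^2=\tfrac7{10}(a+b)^2-\tfrac1{20}(3a-2b)^2\le\tfrac7{10}.$$

If $f(w)_{ij}>0$ but $t_{ij}=0$, then

$$pred(w)\le\tfrac32ab+\tfrac12(a^2+b^2)\le\tfrac58.$$

Lemma 2.2 with $\theta'=14/15$ gives $m$ candidates, one of which always has $pred>7/10$. Their compositions with $f$ satisfy Lemma 3.1 with $h=1$. ∎

For small $\theta$ this example fails, because a step can spread its mass over many edges at one vertex. We replace the edges by random cliques of size $k$ and penalize concentration on fewer than about $k$ coordinates. The next lemma shows that the remaining steps gain little except from a few cliques. We write $u(S)=\sum_{i\in S}u_i$.

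**Lemma 4.1**

Let $k\ge4$ be an integer with $\log n\le k\le n^{1/3}/3$, and let $q=\lfloor n^2\log n/(64k^3)\rfloor$. There are $k$-element sets $S_1,\dots,S_q\subset\{1,\dots,n\}$ with the following property.

Let $\eta\ge4/k$, $0\le u_i\le1/k$, and $\sum_iu_i\le1$. Call $a$ *heavy* if $u(S_a)>\eta$, and *light* otherwise. Then at most $62/\eta$ indices are heavy, and

$$\sum_{a\ \mathrm{light}}\ \sum_{i,j\in S_a,\ i\ne j}u_iu_j\ \le\ \frac{22\log n}{k}+93\eta.\qquad(4.1)$$

Proof: Choose the sets independently and uniformly. Fix a set $S$ of size $8k$, and put $x_a=|S\cap S_a|$ and $\rho=8k^2/n\le n^{-1/3}$. Then $\Pr(x_a\ge l)\le\rho^l/l!$. It follows that $\exp(1_{\{x_a\ge2\}})$ and $\rho^{-(x_a-2)_+}$ both have expectation at most $1+\rho^2$.

Since $q\rho^2\le k\log n$, we have $(1+\rho^2)^q\le n^k$. By Markov's inequality, each of the bounds

$$\#\{a:x_a\ge2\}\le10k\log n,\qquad \sum_a(x_a-2)_+\le30k\qquad(4.2)$$

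fails with probability at most $n^{-9k}$. There are at most $n^{8k}$ choices of $S$. We can therefore fix $S_1,\dots,S_q$ so that (4.2) holds for every $S$ of size $8k$, and hence for every smaller $S$.

Given $u$, now form a random set $S$ by including each $i$ independently with probability $ku_i$. Its expected size is at most $k$, so Chernoff's bound gives $\Pr(|S|>8k)\le2^{-8k}\le n^{-5}$. Both quantities in (4.2) are always at most $qk\le n^2$. Thus

$$\sum_a\Pr(x_a\ge2)\le11k\log n,\qquad \sum_aE(x_a-2)_+\le31k.\qquad(4.3)$$

A heavy index has $E(x_a-2)_+\ge k\eta-2\ge k\eta/2$. This proves the bound on the number of heavy indices.

For a light index, $x=x_a$ is a sum of independent indicators with mean at most $k\eta$. Revealing the indicators in order until $l$ successes have occurred shows that $E(x-l)_+\le k\eta\Pr(x\ge l)$. Hence

$$E(x-2)_+^2=\sum_{l\ge3}\big[\Pr(x\ge l)+2E(x-l)_+\big]\le(1+2k\eta)\,E(x-2)_+.$$

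We also have the identity

$$x(x-1)=2\cdot1_{\{x\ge2\}}+(x-2)_+^2+3(x-2)_+.$$

The expectation of its left side is $k^2$ times the inner sum in (4.1). Summing over the light indices and using (4.3) gives at most

$$22k\log n+31k(4+2k\eta)\le22k\log n+93k^2\eta.$$

Division by $k^2$ proves (4.1). ∎

Proof of the first statement of II: Put $\eta=\theta/1500$ and $k=\lceil6000\,\theta^{-1}\log n\rceil$. If $k>n^{1/3}/3$, then $\theta^4n^2/\log^2n\le Cn$, and the claim follows from I. Otherwise Lemma 4.1 applies, and $\eta\ge4/k$.

For $t\in\Sigma\subset R^q$ put $\bar t=t/\|t\|_\infty$. Let $A_t$ have zero diagonal and off-diagonal entries

$$(A_t)_{ij}=\max\{\bar t_a:i,j\in S_a\},$$

where an empty maximum is zero. These entries lie in $[0,1]$ and are continuous in $t$. Consider the inputs with

$$pred(w)=w^TA_tw-\tfrac k2\|w\|_2^2.$$

The vector equal to $1/k$ on a set $S_a$ with $\bar t_a=1$, and zero elsewhere, shows that $\pi\ge\frac12-\frac1k\ge\frac14$.

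For $w\in K$ put $u_i=\min(|w_i|,1/k)$. Since $|w_i|-u_i\le kw_i^2/4$,

$$w^TA_tw\le u^TA_tu+2\sum_i(|w_i|-u_i)\le u^TA_tu+\tfrac k2\|w\|_2^2.$$

Thus $pred(w)\le u^TA_tu$. If every heavy index has $t_a=0$, then (4.1) gives

$$pred(w)\le\frac{22\log n}k+93\eta<\frac\theta8\le\frac\theta2\,\pi.$$

Apply Lemma 2.2 with $\theta'=\theta/2$, and compose the candidates with the continuous map $f(w)_a=(u(S_a)-\eta)_+$. The hypotheses of Lemma 3.1 hold with $h=62/\eta$. Hence

$$m\ge\eta q/62\ge c\,\theta^4n^2/\log^2n.\qquad∎$$

The appeal to I can be replaced by the bound $m\ge n$ obtained there for $g=0$. So both statements of II hold even for strategies that are required to be $\theta$-optimal only when $g=0$. The obstacle lies in choosing the direction of negative curvature.

## 5. Rectangular Trust Regions

In a box, the natural label of a step is a nearby vertex. This works directly when $\theta$ may depend on $n$.

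Proof of the second statement of III: Let $d=n(n+1)/2$, and let $\psi(w)\in R^d$ list the monomials $w_i$ and $w_iw_j$, $i<j$. For $a$ in the Euclidean unit ball of $R^d$, put

$$pred(w)=\|w\|_2^2+a^T\psi(w).$$

Since $\psi$ is multilinear, the solutions of (1.1) are exactly the vertices that maximize $a^T\psi$. The components of $\psi$ are orthonormal with mean zero over the vertices, so this maximum is positive when $a\ne0$.

By compactness there is a $\theta'<1$ such that $pred(w)>\theta'\pi$ has two consequences. First, $w$ has no zero coordinate. Second, $a^T\psi(\mathrm{sgn}\,w)>0$ if $\|a\|_2=1$.

For $\theta>\theta'$, take the candidates of Lemma 2.2. Let $G(a)$ be the average of the vectors $\psi(\mathrm{sgn}\,p_i)$ with weights proportional to $(pred(p_i)-\theta'\pi)_+$. Then $G$ is continuous, and $a^TG(a)>0$ on the unit sphere. By Brouwer's theorem the image of $G$ contains a neighborhood of 0 in $R^d$. It also lies in finitely many polytopes of dimension at most $m-1$. Hence $m\ge d+1$. ∎

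When $\theta$ is fixed and $n$ is large, a good step can move between vertices one coordinate at a time, so its sign vector is no longer locally constant. To prevent this we add a penalty that confines good steps to widely separated clusters. We use a standard expander code. Here $wt$ denotes Hamming weight.

**Lemma 5.1**

For every $r\ge1$ there is an $r\times2r$ matrix $H$ over $GF(2)$, with at most 8 ones in each column, such that $wt(Hx)\ge wt(x)$ whenever $wt(x)\le2^{-19}r$.

Proof: Let each column be the sum of 8 independent random unit vectors. A set of $j$ columns involves $8j$ draws of rows. If fewer than $2j$ draws repeat an earlier row, then at least $4j$ rows are drawn exactly once, and the sum of the columns has weight at least $4j$.

The probability that some set of $j$ columns has $2j$ or more repeats is at most

$$(2er/j)^j\,2^{8j}(8j/r)^{2j}=(2^{15}ej/r)^j.$$

For $j\le2^{-19}r$ this is at most $(e/16)^j$, and these bounds sum to less than 1. ∎

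The next lemma converts the code into a quadratic penalty on only $O(r)$ variables.

**Lemma 5.2**

Let $n\ge10r$ and $\delta=2^{-26}$. There are a quadratic polynomial $P$, nonnegative on $K=[-1,1]^n$, and a subvector $v(w)$ consisting of $r$ coordinates of $w$, such that:

i) $P(0)\le23r$;

ii) every vector in $\{-1,1\}^r$ equals $v(w)$ for some $w\in K$ with $P(w)=0$;

iii) the set $\{w\in K:P(w)\le\delta r\}$ splits into finitely many disjoint, relatively open clusters, and $\|v(w)-v(\tilde w)\|_2\le8\sqrt{\delta r}$ whenever $w$ and $\tilde w$ lie in the same cluster.

Proof: We use coordinates $z_i=(1+w_i)/2\in[0,1]$. The first $2r$ of them form a vector $x$. If row $j$ of $H$ has $d_j$ ones, reserve $\lfloor d_j/2\rfloor$ further coordinates $y_{jl}$, and define

$$\ell_j(z)=\sum_{i:\,H_{ji}=1}x_i-2\sum_ly_{jl}.$$

Since $\sum_jd_j\le16r$, this uses at most $10r$ coordinates. We ignore the others, and put

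$$P=\sum_j\ell_j(z)^2+9\sum_iz_i(1-z_i).$$

At $w=0$ each $\ell_j$ is 0 or $1/2$, which gives i).

If $x$ is binary and $Hx=0$ over $GF(2)$, then some binary $y$ makes $P=0$. The kernel of $H$ has dimension at least $r$, so there are $r$ coordinates on which its vectors take every binary pattern. Taking these coordinates for $v$ gives ii).

For iii), round each $z_i$ independently to 0 or 1, preserving its mean. The squared coefficients of any one variable in the forms $\ell_j$ sum to at most 8. So the rounded vector $\zeta$ satisfies

$$E\Big[\sum_j\ell_j(\zeta)^2+\|\zeta-z\|_2^2\Big]\le P.$$

A violated parity check makes $\ell_j(\zeta)$ odd. Hence, if $P\le\delta r$, there is a binary vector $\xi$ of length $2r$ with $wt(H\xi)\le\delta r$ and $\|\xi-x\|_2^2\le\delta r$.

By Lemma 5.1, two such vectors $\xi$ differ either in at most $2\delta r$ places or in more than $2^{-19}r=128\delta r$ places. Thus any two points with $P\le\delta r$ satisfy

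$$\|x-\tilde x\|_2<4\sqrt{\delta r}\qquad\text{or}\qquad\|x-\tilde x\|_2>9\sqrt{\delta r}.$$

By the triangle inequality, the first alternative is an equivalence relation. Its classes are relatively open, and by compactness they are finite in number. Returning to the coordinates $w$ doubles distances and gives iii). ∎

We now add a bilinear reward that depends on about $n^2$ parameters. It must vary little within a cluster, so we flatten its singular values.

Proof of the first statement of III: Let $s=\lfloor n/40\rfloor$, which we may assume positive. Apply Lemma 5.2 with $r=4s$, and split $v=(v',v'')$ into two vectors of length $2s$.

The $2s\times2s$ matrices of rank at most $s$ form an algebraic cone of codimension $s^2$. A generic linear subspace of dimension $s^2$ therefore meets this cone only at 0. Let $T$ range over the unit sphere of such a subspace. The $s$-th largest singular value $\sigma(T)$ is positive. Define

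$$M(T)=T\,\varphi(T^TT),\qquad \varphi(\lambda)=\max(\lambda,\sigma(T)^2)^{-1/2}.$$

The map $M$ is continuous and odd, with $\|M\|_2=1$ and squared Frobenius norm at least $s$.

For independent random signs $\epsilon_j$, Khintchine's inequality states that $E|\sum_ja_j\epsilon_j|\ge\|a\|_2/\sqrt2$ (Szarek [1976]). The rows $M_i$ of $M$ have length at most 1, so

$$\max_{v\in\{-1,1\}^r}v'^TMv''\ \ge\ \frac1{\sqrt2}\sum_i\|M_i\|_2\ \ge\ \frac s{\sqrt2}.$$

Consider the inputs defined by

$$\Phi_T(w)=v'^TM(T)v''-P(w)/\delta,\qquad pred(w)=\Phi_T(w)-\Phi_T(0).$$

By ii), the maximum of $\Phi_T$ on $K$ lies between $s/\sqrt2$ and $2s$. By i),

$$0<\pi\le2s+92s/\delta\le2^{33}s.$$

Apply Lemma 2.2 with $\theta'=1-2^{-35}$. For each $T$, some candidate is within $s/4$ of the maximum. Hence the open sets

$$U_i=\{T:\Phi_T(p_i(T))>s/3\}$$

cover the sphere. On $U_i$ the candidate has $v'^TMv''>s/3$ and $P<2\delta s$, so it lies in a cluster. Split $U_i$ into disjoint open sets according to this cluster. Each $T$ belongs to at most $m$ of the resulting sets.

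Fix a representative of each cluster, and let $\hat v$ be its subvector. By iii), replacing $v$ by $\hat v$ changes $v'^TMv''$ by at most

$$\sqrt{2s}\,\big(\|v'-\hat v'\|_2+\|v''-\hat v''\|_2\big)\le32\sqrt\delta\,s=s/256.$$

So on each of our open sets, $\hat v'^TM(T)\hat v''>0$ for one fixed $\hat v$. Since $M$ is odd, none of these sets contains antipodal points. Lemma 3.2 gives $2m>s^2$. ∎

## 6. A Rectangular Step With Few Branches

It remains to prove IV. We replace the random samples of Gaussian rounding by one fixed list of vectors. For a particular input every vector on the list may round badly, so we repair each one by a convex projection. The next lemma supplies a list for which this works on all inputs. Put

$$\nu=n+1,\qquad\beta=2^{-10},\qquad\tau=1+\sqrt{2\log(32\nu)}.$$

**Lemma 6.1**

There are vectors $\gamma_1,\dots,\gamma_m\in R^\nu$, with $m\le C\nu\log\nu$ and $\sum_j\gamma_j\gamma_j^T\preceq4mI$, that have the following property.

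Let $1\le k\le\nu$, and let $V$ and $R$ be $\nu\times k$ matrices, where $V$ has orthonormal columns and the rows of $R$ have length at most 1. Then there are $y_1,\dots,y_m\in R^k$ with

$$\|y_j\|_2\le\sqrt k,\qquad\|Ry_j\|_\infty\le\tau,\qquad\sum_j\gamma_j^TVy_j\ge\beta mk.$$

Proof: Take independent standard Gaussian vectors. For $m\ge4\nu$, the matrix inequality fails with probability at most $e^{-m/8}$ (Davidson and Szarek [2001]). Fix $V$ and $R$, and let

$$f(\gamma)=\max\{\gamma^TVy:\|y\|_2\le\sqrt k,\ \|Ry\|_\infty\le\tau-1\}\ \ge0.$$

The vector $\xi=V^T\gamma$ is standard Gaussian in $R^k$. By the Paley–Zygmund inequality, $\|\xi\|_2^2\ge k/4$ with probability at least $3/16$. Each of the events $\|\xi\|_2^2>16k$ and $\|R\xi\|_\infty>\tau-1$ has probability at most $1/16$. So with probability at least $1/16$, the choice $y=\xi/4$ is feasible and gives $f\ge k/16$. Hence $Ef\ge4\beta k$.

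The sum $\sum_jf(\gamma_j)$ has Lipschitz constant $\sqrt{mk}$. By Gaussian concentration it is at least $2\beta mk$, except with probability at most $\exp(-2\beta^2mk)$.

The admissible pairs $(V,R)$ have a net of mesh $\beta/(2\sqrt\nu)$ in the Frobenius norm, with at most $\exp(C\nu k\log\nu)$ points. If $m$ is a large enough multiple of $\nu\log\nu$, some list therefore satisfies both the matrix inequality and the bound $2\beta mk$ at every net point, for every $k$.

For an arbitrary pair, use the maximizers $y_j$ of a nearest net point. Then $\|Ry_j\|_\infty$ increases by at most 1. Since $\sum_j\|\gamma_j\|_2\le2m\sqrt\nu$, the sum decreases by at most $\beta m\sqrt k\le\beta mk$. ∎

Proof of IV: Let

$$A=-\frac12\begin{pmatrix}B&g\\g^T&0\end{pmatrix},\qquad \kappa=\max\{\mathrm{tr}\,AX:X\succeq0,\ X_{ii}\le1\}.$$

Then $\kappa$ is continuous and $\kappa\ge\pi$. We scale the input so that $\kappa=1$. For $x=(w,w_0)\in[-1,1]^\nu$,

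$$x^TAx\le\max\{pred(w),pred(-w)\}.\qquad(6.1)$$

Fix $0<\varepsilon\le1/4$, to be chosen in terms of $n$ alone. A partition of unity gives a feasible $X$, continuous in the input, with $\mathrm{tr}\,AX>1-\varepsilon$. Put $G=X^{1/2}AX^{1/2}$.

By semidefinite duality there is a diagonal $D\succeq0$ with $D\succeq A$ and $\mathrm{tr}\,D=1$. Thus

$$G=X^{1/2}DX^{1/2}-X^{1/2}(D-A)X^{1/2}$$

is a difference of positive semidefinite matrices with traces at most 1 and $\varepsilon$, respectively. Its eigenvalues lie in $[-\varepsilon,1]$ and sum to at least $3/4$.

We now define the candidates. Let $L=\lceil\log_2(4\nu)\rceil$. For each level $\lambda=2^{-l}$, $0\le l\le2L$, put $F=f_\lambda(G)$, where $f_\lambda$ is 0 below $\lambda/2$, is 1 above $\lambda$, and is linear in between. For each $j$ let

$$z_j=\mathrm{argmax}\{\gamma_j^TFz-\tfrac12\|z\|_2^2\ :\ \|X^{1/2}z\|_\infty\le\tau\}.$$

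This is the projection of $F\gamma_j$ onto a convex set for which 0 is strictly feasible. It is therefore continuous in the input, and $\|z_j\|_2\le\|F\gamma_j\|_2$. Write $X^{1/2}z_j/\tau=(w,w_0)$, and take $w$ and $-w$ as candidates. Their total number is $2m(2L+1)=O(n\log^2n)$.

Fix an input, and let $k(\lambda)$ count the eigenvalues of $G$ that are at least $\lambda$. Choose $\lambda$ among $1,\frac12,\frac14,\dots$ to maximize $\lambda k(\lambda)$, and write $k=k(\lambda)$. The eigenvalues in each interval $[2^{-l},2^{1-l})$ sum to at most $2\lambda k$, and those below $2^{-L}$ sum to at most $1/4$. Hence

$$\lambda k\ge\frac1{4(L+1)}.$$

In particular $\lambda\ge2^{-2L}$, so this level is on our list. Maximality also gives $k(\lambda/2)\le2k$. The orthogonal projector $\Pi$ onto the range of $F$ therefore satisfies $\sum_j\|\Pi\gamma_j\|_2^2\le8mk$.

Let $V$ contain orthonormal eigenvectors for the $k$ largest eigenvalues of $G$, so that $FV=V$. Apply Lemma 6.1 with $R=X^{1/2}V$. Comparing $z_j$ with the feasible point $\beta Vy_j$ gives

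$$\sum_j\gamma_j^TFz_j\ge\tfrac12\beta^2mk.$$

Since $\gamma_j^TFz_j=(\Pi\gamma_j)^TFz_j$, the Cauchy–Schwarz inequality gives an index $j$ with $\|Fz_j\|_2^2\ge\beta^4k/32$. Finally, $G\succeq\frac\lambda2F^2-\varepsilon I$ and $\|z_j\|_2^2\le8m\nu$. Thus, for sufficiently small $\varepsilon$,

$$z_j^TGz_j\ge\frac{\beta^4\lambda k}{64}-8\varepsilon m\nu\ge\frac c{\log n}.$$

Dividing by $\tau^2$ and using (6.1), we find a candidate with $pred\ge c\pi/\log^2n$. This completes the proof of Theorem 2.1. ∎

Parts II and III apply to any method that returns the best of several continuously computed steps. An example is a fixed number of projected gradient iterations from each of several starting points, with starting points and step lengths continuous in the data. Above the stated thresholds, such a method needs at least a constant times $n^2$ starts to be $\theta$-optimal on all inputs, however much work is spent on choosing them. The bounds count branches and do not bound running time.

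We have not determined whether the factor $\log^2n$ in II can be removed for small fixed $\theta$. Nor have we determined the order of $N_\infty(n,\theta)$ between the ranges covered by III and IV.
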